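# The Exact Price of an Unknown Censoring Mechanism in Model Selection and Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Keleş, van der Laan and Dudoit (2003) showed that cross-validation with right censored outcomes is asymptotically as good as an oracle selector under two conditions on censoring. The probability of remaining uncensored must be at least some $\delta>0$, and it must be estimated at a sufficient rate. We ask what becomes of the oracle ratio if only the first condition is kept, and we answer exactly for conditional density and hazard estimation under the full data log-likelihood risk. The best factor that a selector can guarantee is $1/\delta$. The best factor that any procedure can guarantee is the Kantorovich constant $(1+\delta)^2/(4\delta)$. It is attained, without estimating the censoring mechanism or knowing $\delta$, by stacking the **cube roots** of the candidate hazards. No other smooth scale attains it, and stacking hazards or log-hazards is no better in the worst case than selection. A sequential version satisfies a finite sample oracle inequality, with no boundedness assumption, whose remainder is also optimal.

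## 1 Introduction

A survival predictor is judged on subjects whose outcomes will eventually be known, but it has to be chosen from censored data. Keleş, van der Laan and Dudoit (2003), henceforth KLD, bridge this gap with an inverse probability of censoring weighted (IPCW) loss. They prove that the excess risk of the cross-validated selector, divided by that of a benchmark selector which knows the truth, tends to one.

Two of their assumptions concern censoring. Assumption (A.3) bounds the censoring survival function below by $\delta$, and (A.5) requires a rate for its estimator. The number $\delta$ leaves no trace in their limit. With thousands of covariates, however, (A.3) may be plausible when (A.5) is not. Is the oracle ratio then still bounded, and what function of $\delta$ is the best possible bound?

We solve this problem for the density and hazard estimation setting of KLD. The answer depends on whether candidates are selected or combined:
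$$
\text{selection: }\ \frac1\delta,\qquad\qquad \text{aggregation: }\ \kappa(\delta)\equiv\frac{(1+\delta)^2}{4\delta}.
$$
If up to half of the subjects in any covariate stratum may be censored, the unavoidable loss is 100% for selection and 12.5% for aggregation.

### 1.1 Model selection with right censored data

Doubly robust versions of the KLD criterion give oracle inequalities whose remainders involve errors in the nuisance estimators (van der Laan and Dudoit 2003, Díaz et al. 2018). Westling et al. (2024) alternate between selecting survival and censoring models. Munch and Gerds (2024) select both at once and prove an oracle inequality for a risk of the observed data distribution. Underwood et al. (2025) use a partial likelihood to select and combine relative risk models, with oracle inequalities up to constant factors. None of these works determines the best factor for the full data risk when the censoring mechanism cannot be learned.

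It is well known that the censored log-likelihood is a proper loss under any conditionally independent censoring (e.g., Rindt et al. 2022). The upper bound $1/\delta$ follows from this by a standard change of measure. To our knowledge, the matching lower bound, the factor $\kappa(\delta)$ for this risk, and the role of the cube root are new.

### 1.2 Optimal approximation factors

Bousquet et al. (2019) found different optimal factors for selecting and for combining densities in total variation. Amortila et al. (2023) study optimal factors in off-policy evaluation. Amortila et al. (2024) show that covariate shift multiplies the misspecification error of least squares by a density ratio.

For quadratic criteria, $\kappa(\delta)$ is the classical cost of using wrong weights (Kantorovich 1948, Tukey 1948). The log-likelihood is not quadratic, and the usual methods of stacking (Breiman 1996, van der Laan et al. 2007) turn out not to inherit this constant. The cube root is known to remove the cubic term of the Poisson log-likelihood at its maximum (Anscombe 1964, Sprott 1973). Our Lemma 1 is a global inequality behind this local fact.

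### 1.3 Outline of the paper

Section 2 defines the model and three procedures. Section 3 states the results and Section 4 illustrates them. Section 5 contains the proofs, and Section 6 discusses their scope.

## 2 Model selection and aggregation with right censored data

**Data structure and model.** Let $W$ be a baseline covariate in an arbitrary measurable space. Let $T$ be a survival time with conditional hazard $\lambda(t\mid w)$ and conditional survival function $\bar F(t\mid w)$. The censoring time $C$ is independent of $T$ given $W$, and $\bar G(t\mid w)=P(C\ge t\mid W=w)$. For a finite horizon $\tau$, we observe $n$ independent copies of
$$
Y=(W,\tilde T,\Delta),\qquad \tilde T=\min(T,C,\tau),\qquad \Delta=I(T\le \min(C,\tau)).
$$
Define the measure $dm=\bar F(t\mid w)\,dt\,dF_W(w)$ on $[0,\tau]$ times the covariate space. For nonnegative $h$,
$$
E[\Delta h(\tilde T,W)]=\int h\lambda\bar G\,dm,\qquad E\int_0^{\tilde T}h(t,W)\,dt=\int h\bar G\,dm. \tag{1}
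$$

**Parameter of interest and risk.** The parameter is the conditional law of $T$ up to $\tau$, and the loss is the full data negative log-likelihood. The excess risk of a hazard $\mu$ is the Kullback–Leibler divergence
$$
D(\mu)=\int d(\lambda,\mu)\,dm,\qquad d(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu .
$$
It is convex in $\mu$ and does not involve $G$.

**Benchmark.** We are given $K\ge2$ positive candidate hazards $\lambda_1,\dots,\lambda_K$, each integrable over $[0,\tau]$ for every $w$. The benchmark is $D^*=\min_kD(\lambda_k)$. The candidates are fixed for now, as they are conditionally on a training sample. Corollary 1 returns to cross-validation.

**Risk estimation with the observed data.** An IPCW log-likelihood built on a wrong $\bar G_1$ targets the density proportional to $f\bar G/\bar G_1$, where $f$ is the true density. It can therefore reject the truth even when $D^*=0$. We instead weight each instant of follow-up, as in Robins and Finkelstein (2000). For a chosen function $\omega(t,w)\in(0,1]$, let
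$$
L_\omega(Y,\mu)=-\Delta\,\omega(\tilde T,W)\log\mu(\tilde T\mid W)+\int_0^{\tilde T}\omega(t,W)\mu(t\mid W)\,dt .
$$
By (1), its excess risk is $\int g\,d(\lambda,\mu)\,dm$, where $g=\omega\bar G$. The main case is $\omega\equiv1$, which ignores the censoring mechanism. A working model $\bar G_1$ can be used by taking $\omega$ proportional to $1/\bar G_1$.

**Three procedures.** Write $P_n$ for the empirical distribution. For $\theta$ in the probability simplex, put
$$
\mu_\theta=\Big(\sum_k\theta_k\lambda_k^{1/3}\Big)^3,\qquad v_k(\mu)=(\lambda_k/\mu)^{1/3}-1 .
$$
Note that $\sum_k\theta_kv_k(\mu_\theta)=0$.

- *Selection.* $\hat\lambda_{\rm sel}$ minimizes $P_nL_\omega(\cdot,\lambda_k)$ over the candidates.

- *Cube root stacking.* $\hat\lambda_{\rm st}=\mu_{\hat\theta}$, where $\hat\theta$ minimizes $P_nL_\omega(\cdot,\mu_\theta)$ over the simplex. This is a convex program.

- *Sequential cube root stacking.* Fix $\eta\in(0,1/3]$ and start from the uniform vector $\theta^{(1)}$. At step $i$, for each $w$, solve
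$$
\frac{d\theta_k}{dt}=-\eta\,\omega\,\theta_k\,v_k(\mu_\theta)\,\mu_\theta,\qquad \theta(0;w)=\theta^{(i)}, \tag{2}
$$
with all functions evaluated at $(t,w)$. Set $\mu_i(t\mid w)=\mu_{\theta(t;w)}(t\mid w)$. On seeing $Y_i$, update
$$
\theta_k^{(i+1)}=\theta_k(\tilde T_i;W_i)\,\big\{1+\eta\,\omega\,v_k(\mu_i)(\tilde T_i,W_i)\big\}^{\Delta_i}. \tag{3}
$$
The output is $\hat\lambda_{\rm seq}=n^{-1}\sum_{i\le n}\mu_i$.

The right side of (2) is a polynomial in $\theta$ with coefficients integrable in $t$. Both (2) and (3) preserve positivity and the sum of the weights. Hence $\mu_i$ is well defined, and it depends only on $Y_1,\dots,Y_{i-1}$.

The update is a counting process form of the Prod and Soft-Bayes rules (Cesa-Bianchi et al. 2007, Orseau et al. 2017), in the spirit of defensive forecasting (Vovk et al. 2005). The final averaging is that of the progressive mixture (Yang 2000). Obtaining deviation bounds from a second order update follows Wintenberger (2017).

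## 3 Optimality results

We use two assumptions.

**(B.1)** $b\delta\le g\le b$, $m$-almost everywhere, for some $b>0$ and $\delta\in(0,1]$.

**(B.2)** $\lambda,\lambda_1,\dots,\lambda_K$ take values in $[1/M,M]$.

With $\omega\equiv1$ and $b=1$, (B.1) is the positivity assumption (A.3) of KLD. Assumption (B.2) plays the role of their bounded loss assumption, and our first bound does not need it. Nothing replaces (A.5), and none of the procedures uses $b$ or $\delta$.

**Theorem 1 (upper bounds).** *Assume (B.1).*

*(a) There are absolute constants $c_0,\eta_0>0$ such that, for $\eta\le\eta_0$,*
$$
E\,D(\hat\lambda_{\rm seq})\le(1+c_0\eta)\,\kappa(\delta)D^*+\frac{6\log K}{b\delta\eta n}. \tag{4}
$$

*(b) Assume also (B.2). There is a constant $C_M$, depending only on $M$ and $\tau$, such that for $x>0$ and $0<\eta\le1/C_M$ each of the following holds with probability at least $1-e^{-x}$:*
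$$
D(\hat\lambda_{\rm sel})\le(1+C_M\eta)\frac{D^*}{\delta}+C_M\frac{\log K+x}{b\delta\eta n}, \tag{5}
$$
$$
D(\hat\lambda_{\rm st})\le\kappa(\delta)D^*+\frac{C_M}{b\delta}\sqrt{\frac{\log K+x}{n}}, \tag{6}
$$
$$
D(\hat\lambda_{\rm seq})\le(1+C_M\eta)\,\kappa(\delta)D^*+C_M\frac{\log K+x}{b\delta\eta n}. \tag{7}
$$

For the lower bounds, let $\mathcal M_\delta$ be the set of laws with $\tau=1$, $W$ uniform on $[0,1]$, $\lambda\in[1/4,4]$ and $\bar G\ge\delta$ on $[0,1]$. A *procedure* is any possibly randomized rule that returns a hazard. A *selector* is a procedure that returns a candidate. Both may depend on $\delta$. Put
$$
\beta=\frac{1-\delta}{1+\delta},\qquad\text{so that}\qquad \kappa(\delta)=\frac1{1-\beta^2}.
$$

**Theorem 2 (lower bounds).** *Let $0<\delta<1$. All candidates below take values in $[1/4,4]$.*

*(a) For every $\Gamma\in[0,1/\delta)$ there are two candidates and $\epsilon_0>0$ with the following property. For every $n$ and every selector $\hat\lambda$, some law in $\mathcal M_\delta$ satisfies*
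$$
P\big(D(\hat\lambda)\ge\Gamma D^*+\epsilon_0\big)\ge1/3 .
$$

*(b) The same is true for every procedure if $\Gamma\in[0,\kappa(\delta))$.*

*(c) Let $0<\varepsilon\le\beta/4$, $K\ge\varepsilon^{-4}$ and $n\ge\log K/(\delta\varepsilon^3)$. There are $K$ candidates such that, for every procedure, some law in $\mathcal M_\delta$ satisfies*
$$
E\,D(\hat\lambda)\ge(1+\varepsilon)\kappa(\delta)D^*+\frac{\beta^2}{256}\,\frac{\log K}{\delta\varepsilon n}.
$$

Thus neither leading factor in Theorem 1 can be lowered, whatever vanishing remainder is allowed. For $\delta\le1/2$, say, part (c) shows that the remainder in (4) is optimal up to an absolute constant in all four parameters, in the stated range.

Without censoring, the progressive mixture attains the exact factor one with remainder $\log K/n$. Part (c) shows that no procedure attains the exact factor $\kappa(\delta)$ with a remainder of that order once $\delta<1$.

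The next result shows that the cube root is forced. A *link* is a $C^3$ function $\phi$ on $(0,\infty)$ with $\phi'>0$. Stacking on the scale $\phi$ minimizes $P_nL_1$ over the hazards $\phi^{-1}(\sum_k\theta_k\phi(\lambda_k))$.

**Theorem 3 (uniqueness of the cube root).** *Let $0<\delta<1$.*

*(a) Suppose that $\phi(x)$ is not an affine function of $x^{1/3}$. Then there are a fixed law with $\bar G\ge\delta$ and two candidates, satisfying (B.2) for some $M$, for which stacking on the scale $\phi$ has $D(\hat\lambda)/D^*$ converging in probability to a limit greater than $\kappa(\delta)$.*

*(b) For $\phi(x)=x$ and for $\phi(x)=\log x$, this limit can be arbitrarily close to $1/\delta$.*

We finally return to the scheme of KLD. Let the split $S_n$ have a bounded number of possible values, each with $np$ validation observations. Let $\lambda_{k,S_n}$, $k\le K(n)$, be fitted on the training sample. The excess risk of the KLD benchmark selector is
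$$
\mathcal D_n=\min_kE_{S_n}D(\lambda_{k,S_n}).
$$
Run sequential cube root stacking with parameter $\eta_n$ on each validation sample, and let $\hat\lambda_n$ be the average of the outputs over $S_n$.

**Corollary 1.** *Assume (B.2) for the fitted candidates, $\eta_n\to0$, and $\log K(n)/(np\,\eta_n\mathcal D_n)\to0$ in probability.*

*(a) If $\omega\equiv1$ and $\bar G\ge\delta$, then $D(\hat\lambda_n)/\mathcal D_n\le\kappa(\delta)+o_P(1)$.*

*(b) Let $\bar G_n\ge\delta_0>0$ be fitted on the training sample, and take $\omega=\delta_0/\bar G_n$. If $\sup|\bar G/\bar G_n-1|\le\epsilon+o_P(1)$ on every split, with $0\le\epsilon<1$, then*
$$
D(\hat\lambda_n)/\mathcal D_n\le\frac1{1-\epsilon^2}+o_P(1).
$$

A relative error $\epsilon$ in the censoring model therefore costs only about $\epsilon^2$, whereas the factor in (5) would be $(1+\epsilon)/(1-\epsilon)$. With $\epsilon=0$, uniform consistency at any rate suffices to match the benchmark.

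## 4 Numerical illustration

Table 1 evaluates the two optimal factors. The value $\delta=0.07$ is one of those in the simulation design of KLD.

| $\delta$ | 0.85 | 0.70 | 0.50 | 0.25 | 0.07 |
|---|---|---|---|---|---|
| Selection, $1/\delta$ | 1.176 | 1.429 | 2.000 | 4.000 | 14.29 |
| Aggregation, $\kappa(\delta)$ | 1.007 | 1.032 | 1.125 | 1.563 | 4.089 |

Table 1: *Best oracle factors without a censoring model.* The entries are values of the formulas, not simulation results.

To see why the scale matters, consider rare events. When $\lambda$ is near zero, $d(\lambda,\mu)$ is nearly $\mu$. The criterion for stacking hazards is then nearly linear in $\theta$, so stacking behaves like selection.

Section 5.3 builds such an example with two strata, one of them censored. In it, the ratio for stacking hazards approaches $1/\delta$. Cube root stacking gives the two candidates equal weight in the limit, and its ratio approaches $(1+\delta)/(8\delta)$.

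## 5 Proofs

**Proof of Corollary 1.** Apply (7) conditionally on each training sample. By convexity, $D(\hat\lambda_n)$ is at most the average over splits of the risks of the outputs. Also $E_{S_n}\min_kD(\lambda_{k,S_n})\le\mathcal D_n$. For fixed $x$ the remainder in (7) is $o_P(\mathcal D_n)$, and $x$ is arbitrary. This proves (a).

For (b), fix $\epsilon'\in(\epsilon,1)$. With probability tending to one, (B.1) holds with $b=\delta_0(1+\epsilon')$ and $\delta=(1-\epsilon')/(1+\epsilon')$. Then $\kappa(\delta)=1/(1-\epsilon'^2)$. Let $\epsilon'\downarrow\epsilon$. □

### 5.1 Proof of Theorem 1

The proof rests on the following inequality.

**Lemma 1.** *For $\lambda\ge0$, $\mu,\nu>0$ and $0\le z\le2$,*
$$
z(2-z)\,d(\lambda,\mu)\le d(\lambda,\nu)+3z(\lambda-\mu)\big\{(\nu/\mu)^{1/3}-1\big\}. \tag{8}
$$

**Proof.** By homogeneity take $\mu=1$. By continuity assume $r=1-z\ne0$. Write $\nu=(1+rs)^3$ with $1+rs>0$, and put
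$$
h(s)=1+3s+3s^2+rs^3,\qquad q(s)=3s+\frac3{r^2}\{\log(1+rs)-rs\}.
$$
Since $z(2-z)=1-r^2$, the right side of (8) minus the left side equals
$$
r^2\{\lambda\log\lambda-\lambda-\lambda q(s)+h(s)\}\ \ge\ r^2\{h(s)-e^{q(s)}\}, \tag{9}
$$
with equality at $\lambda=e^{q(s)}$. We have $q'(s)=3-3s/(1+rs)$, and multiplying out gives
$$
\frac{d}{ds}\big\{h(s)e^{-q(s)}\big\}=3e^{-q(s)}\,\frac{(1-r)\,s^3\,(3-r+rs)}{1+rs}. \tag{10}
$$
Here $1-r\ge0$ and $3-r+rs>0$. So $he^{-q}$ is smallest at $s=0$, where it equals one. □

Fix an index $k$ attaining $D^*$, which we may assume finite. For a hazard $\mu$ write
$$
v=v_k(\mu),\quad A=d(\lambda,\mu),\quad B=d(\lambda,\lambda_k),\quad Q=3(\lambda-\mu)v,\quad U(\mu)=\int gQ\,dm .
$$
We apply Lemma 1 at each $(t,w)$ with
$$
z=\frac{2g}{b(1+\delta)}\in[1-\beta,1+\beta],\qquad\text{so that}\qquad z(2-z)\ge\frac1{\kappa(\delta)}. \tag{11}
$$
Under (B.2), for $\mu$ with values in $[1/M,M]$, integration gives
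$$
D(\mu)\le\kappa(\delta)D^*+\frac{1+\delta}{2b\delta}\,U(\mu). \tag{12}
$$

We record a second consequence. We have $d(\lambda,\mu)\ge(\sqrt\lambda-\sqrt\mu)^2$ and $|y^{1/3}-1|\le|y^{1/2}-1|$ for $y>0$. Together with Lemma 1 at $z=1$, these give
$$
\mu v^2\le2(A+B)\le2(2B+Q). \tag{13}
$$

The sequential procedure controls $R=3\{\lambda\eta^{-1}\log(1+\eta v)-\mu v\}$ instead of $Q$. Since $v>-1$, $\eta\le1/3$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$
R\ge Q-3\eta\lambda v^2. \tag{14}
$$

**Lemma 2.** *Let $c_1=2412$, $\eta\le1/(2c_1)$ and $\rho=1/(1-c_1\eta)$. For $0\le z\le2$,*
$$
z(2-z)A\le(1+8c_1\eta)B+\rho zR .
$$

**Proof.** Take $\mu=1$ and write $\nu=\lambda_k=(1+v)^3$. Note that $1\le\rho\le2$.

Suppose first that $v\le20$. Since $\lambda\le2+2A$, (13) gives
$$
\lambda v^2\le4(A+B)+800A\le804(2B+Q).
$$
By (14), $Q\le\rho(R+2c_1\eta B)$. Substituting this in Lemma 1 proves the claim.

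Suppose next that $v>20$. Then
$$
\eta^{-1}\log(1+\eta v)\ge3\log(1+v/3)\ge2\log(1+v),
$$
so $\rho R\ge2\lambda\log\nu-6v$. Using $A=B+\lambda\log\nu-\nu+1$, we get
$$
B+\rho zR-z(2-z)A\ \ge\ (1-z)^2B+z^2\lambda\log\nu+z(2-z)(\nu-1)-6zv .
$$
If $z\le1$, the third term on the right is at least $zv^3\ge6zv$. If $z\ge1$, then $z^2\ge(1-z)^2$ and $B+\lambda\log\nu=A+\nu-1\ge\nu-1$. The first three terms then sum to at least $\nu-1\ge v^3\ge6zv$. □

**Proof of (4).** Let $E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$. Use the notation above with $\mu=\mu_i$. By (2) and (3),
$$
Z_i\equiv\frac3\eta\log\frac{\theta_k^{(i+1)}}{\theta_k^{(i)}}
=\frac3\eta\Delta_i\log\{1+\eta\omega v(\tilde T_i,W_i)\}-3\int_0^{\tilde T_i}(\omega v\mu_i)(t,W_i)\,dt .
$$
The weights start at $1/K$ and never exceed one, so
$$
\sum_{i\le n}Z_i\le\frac{3\log K}\eta. \tag{15}
$$

We check integrability. We have $v\mu_i\le\lambda_k$. Moreover $\int\lambda_k\,dm<\infty$, because $\int\lambda\,dm\le1$ and $D^*<\infty$. Thus each $Z_i$ has an integrable negative part, and it is integrable by (15).

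By concavity, $\log(1+\eta\omega v)\ge\omega\log(1+\eta v)$. Hence (1) gives
$$
E_iZ_i\ge\int gR\,dm. \tag{16}
$$
Integrating Lemma 2 with the choice (11) now yields
$$
D(\mu_i)\le(1+8c_1\eta)\kappa(\delta)D^*+\rho\,\frac{1+\delta}{2b\delta}\,E_iZ_i .
$$
Average over $i$, take expectations, and use (15) and the convexity of $D$. □

In the rest of this subsection (B.2) holds, and $C_M$ may change from line to line. We use the following standard bound. If the $Z_i$ are adapted and $\eta|Z_i|\le1$, then with probability at least $1-e^{-x}$,
$$
\sum_iE_iZ_i\le\sum_iZ_i+\eta\sum_iE_iZ_i^2+x/\eta. \tag{17}
$$
Indeed, $e^{-y}\le1-y+y^2$ for $|y|\le1$. So $\exp\{\eta\sum(E_iZ_i-Z_i)-\eta^2\sum E_iZ_i^2\}$ is a supermartingale, and Markov's inequality applies.

**Proof of (7).** We have $|Z_i|\le C_M$. By (1), the Cauchy–Schwarz inequality, $\omega^2\bar G\le g$ and (13),
$$
E_iZ_i^2\le C_M\int gv^2\,dm\le C_M\{2bD^*+U(\mu_i)\}.
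$$
By (13), (14) and (16),
$$
E_iZ_i\ge U(\mu_i)-C_M\eta\{2bD^*+U(\mu_i)\}.
$$
Insert these bounds and (15) in (17). For $\eta$ small enough in terms of $M$ and $\tau$, we obtain
$$
\frac1n\sum_iU(\mu_i)\le C_M\eta\,bD^*+\frac{2(3\log K+x)}{\eta n}.
$$
Conclude by (12), convexity, and $(1+\delta)/(2\delta)\le2\kappa(\delta)$. □

**Proof of (6).** The derivative of $\mu_\theta$ toward the $k$th vertex of the simplex is $3\mu_\theta v_k(\mu_\theta)$. The corresponding derivative of $L_\omega(Y,\mu_\theta)$ is $-H_\theta(Y)$, where
$$
H_\theta(Y)=3\Delta\,\omega v_k(\mu_\theta)(\tilde T,W)-3\int_0^{\tilde T}\omega v_k(\mu_\theta)\mu_\theta\,dt .
$$
Optimality of $\hat\theta$ gives $P_nH_{\hat\theta}\le0$, and (1) gives $PH_\theta=U(\mu_\theta)$. Therefore
$$
U(\hat\lambda_{\rm st})\le\sup_\theta(P-P_n)H_\theta .
$$

The first term of $H_\theta$, and the integrand for each $t$, is a bounded Lipschitz function of the linear form $\sum_j\theta_j\lambda_j^{1/3}$. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) reduce the expected supremum to a maximum of $K$ bounded Rademacher averages. It is thus at most $C_M\sqrt{\log K/n}$. The bounded differences inequality adds $C_M\sqrt{x/n}$, and (12) finishes the proof. □

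**Proof of (5).** Let $V_j=L_\omega(\cdot,\lambda_j)-L_\omega(\cdot,\lambda)$. By (1) and (B.2),
$$
|V_j|\le C_M,\qquad PV_j^2\le C_MPV_j,\qquad b\delta D(\lambda_j)\le PV_j\le bD(\lambda_j).
$$
Apply (17) to $\pm V_j$ for all $j$, with a union bound. With probability at least $1-e^{-x}$, the selected index $\hat k$ satisfies
$$
(1-C_M\eta)PV_{\hat k}\le(1+C_M\eta)PV_k+\frac{2(\log2K+x)}{\eta n}.
$$
This implies (5) and completes the proof of Theorem 1. □

### 5.2 Proof of Theorem 2

We hide the dependence between survival and censoring in a partition of the covariate space that is too fine to be learned. This device is due to Robins and Ritov (1997).

Let $\chi$ equal $1$ on $(1/2,3/4]$, $-1$ on $(3/4,1]$, and zero elsewhere. For $|\xi|\le1/2$, let $T$ have density
$$
f_\xi=\tfrac12(1+\xi\chi)\quad\text{on }[0,1],
$$
with the remaining mass $1/2$ beyond $1$. Its hazard lies in $[1/4,3/2]$. We identify a function $\xi(w)$ with the corresponding conditional hazard, and $\|\cdot\|$ denotes the $L_2[0,1]$ norm.

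**Lemma 3.** *Let the truth be $\xi(\cdot)$. Every hazard $\hat\lambda$ determines a function $\hat\xi$, with $|\hat\xi|\le1$ and not depending on $\xi$, such that*
$$
8D(\hat\lambda)\ge\|\xi-\hat\xi\|^2 .
$$
*If $|\xi|,|\xi'|\le a$, then $8D(\xi')\le\|\xi-\xi'\|^2/(1-a^2)$.*

**Proof.** Let ${\rm kl}(y,y')$ be the divergence between $\pm1$ valued variables with means $y$ and $y'$. It is the Bregman divergence of a function with second derivative $1/(1-y^2)$. Hence ${\rm kl}(y,y')\ge(y-y')^2/2$, and ${\rm kl}(y,y')\le(y-y')^2/\{2(1-a^2)\}$ when $|y|,|y'|\le a$.

Let $\hat\xi(w)$ be the mean of $\chi(T)$ under $\hat\lambda(\cdot\mid w)$ given $\chi(T)\ne0$, or zero if that event has probability zero. The event has true probability $1/4$. The chain rule gives
$$
D(\hat\lambda)\ge\tfrac14\int{\rm kl}(\xi,\hat\xi)\,dw,
$$
with equality when $\hat\lambda$ belongs to the family. □

For $g\in[\delta,1]$, let $C$ be uniform on $[0,1/2]$ with probability $1-g$, and let $C>1$ otherwise. Denote the law of $(\tilde T,\Delta)$ by $P_{\xi,g}$. On $\{\tilde T\le1/2\}$ this law is affine in $g$ and free of $\xi$. On $\{\tilde T>1/2\}$ it is linear in $(g,g\xi)$. A mixture over $(\xi,g)$ therefore equals $P_{\tilde\xi,\bar g}$, where $\bar g=Eg$ and $\tilde\xi=E[g\xi]/\bar g$.

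Divide $[0,1]$ into $J$ equal cells, and label the cells independently:
$$
(\sigma,g)=(1,\delta)\ \text{ with probability }\frac1{1+\delta},\qquad
(\sigma,g)=(-1,1)\ \text{ with probability }\frac\delta{1+\delta}.
$$
Then
$$
E\sigma=\beta,\qquad E[g\sigma]=0,\qquad \bar g=\frac{2\delta}{1+\delta}. \tag{18}
$$

With probability at least $1-n^2/J$, the $W_i$ fall in distinct cells and so carry independent labels. Consequently, the law of the sample averaged over the labels is within $n^2/J$, in total variation, of an i.i.d. sample with conditional law $P_{\tilde\xi(w),\bar g}$. Let $P_0^n$ denote that i.i.d. law when $\tilde\xi\equiv0$.

Below, $n$ is fixed and $J\to\infty$. Every realization of the labels gives a law in $\mathcal M_\delta$. It therefore suffices to prove each bound on average over the labels.

**Proof of (a).** Take the constant candidates $1/2$ and $-1/2$, and the truth $\xi=\iota\sigma/2$ with $\iota=\pm1$. By (18), the averaged law of the sample tends to $P_0^n$ for both signs. For one of the signs, the selector therefore returns $-\iota/2$ with probability at least $1/2-o(1)$.

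That candidate errs exactly on the cells with $\sigma=1$. The other errs exactly on the cells with $\sigma=-1$. With $d_0={\rm kl}(1/2,-1/2)/4$, their risks converge in probability to $d_0/(1+\delta)$ and $\delta d_0/(1+\delta)$, respectively. Any $\epsilon_0<d_0(1-\Gamma\delta)/(1+\delta)$ will do. □

**Proof of (b).** Since $\Gamma(1-\beta^2)<1$, we can choose $a,\epsilon\in(0,1/2)$ such that
$$
\gamma_0\equiv(1-\epsilon)^2-\Gamma\,\frac{1-\beta^2}{1-a^2}>0 .
$$
Take the constant candidates $0$ and $a\beta$, and let $\epsilon_0=a^2\min(\epsilon^2,\gamma_0)/16$.

Suppose that $P_0^n(\|\hat\xi\|\ge a\epsilon)\ge1/2$. Take the truth $\xi\equiv0$, $g\equiv\bar g$. Then $D^*=0$, and by Lemma 3, $D(\hat\lambda)\ge a^2\epsilon^2/8$ with probability at least $1/2$.

Otherwise take the truth $\xi=a\sigma$. The averaged law of the sample tends to $P_0^n$, so $\|\hat\xi\|<a\epsilon$ with probability at least $1/2-o(1)$. On that event $8D(\hat\lambda)\ge a^2(1-\epsilon)^2$. On the other hand, $\|a\sigma-a\beta\|^2\to a^2(1-\beta^2)$ in probability, so
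$$
8D^*\le a^2\,\frac{1-\beta^2}{1-a^2}+o_P(1).
$$
The claim follows. □

**Proof of (c).** Let $\varphi_1,\dots,\varphi_K$ be the first $K$ Rademacher functions, and let $J$ be a multiple of $2^K$. Set
$$
s=\frac{4\varepsilon}\beta\le1,\qquad a^2=\frac{\log K}{n\delta s^2}.
$$
The assumptions give $8a^2\le\varepsilon\le1/4$. The candidates are $a(\beta+s)\varphi_k$. The truth is $\xi=a(\sigma+s)\varphi_j$, with $j$ uniform on $\{1,\dots,K\}$. By Lemma 3, averaging over $j$ and the labels,
$$
8\kappa(\delta)\,ED^*\le\frac{a^2}{1-4a^2}\le a^2(1+\varepsilon). \tag{19}
$$

Given $j$, the averaged law of the sample tends to the i.i.d. law $P_j^n$ with $\tilde\xi=as\varphi_j$. Its likelihood ratio with respect to $P_0^n$ is
$$
\Lambda_j=\prod_i\{1+as\varphi_j(W_i)\Delta_i\chi(\tilde T_i)\}.
$$
Since $\bar g\le2\delta$, we have $E_0\Lambda_j^2=(1+\bar ga^2s^2/4)^n\le K^{1/2}$. Let $\pi_k=\Lambda_k/\sum_l\Lambda_l$ be the posterior probabilities. Under the mixture of the $P_j^n$,
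$$
E\sum_k\pi_k^2=\frac1KE_0\frac{\sum_k\Lambda_k^2}{\sum_k\Lambda_k}\le\frac1KE_0\Big(\sum_k\Lambda_k^2\Big)^{1/2}\le K^{-1/4}\le\varepsilon .
$$

The cells containing an observation have total length at most $n/J$. On all other cells, $\sigma$ has conditional mean $\beta$ given the data and $j$. As $|\hat\xi|\le1$ and the $\varphi_k$ are orthonormal,
$$
\begin{aligned}
E\|\xi-\hat\xi\|^2&=a^2(1+2\beta s+s^2)-E\Big[2a(\beta+s)\Big\langle\sum_k\pi_k\varphi_k,\hat\xi\Big\rangle-\|\hat\xi\|^2\Big]+o(1)\\
&\ge a^2\Big\{1+2\beta s-(\beta+s)^2E\sum_k\pi_k^2\Big\}-o(1)\\
&\ge a^2(1+4\varepsilon)-o(1).
\end{aligned}
$$
Combine this with Lemma 3, (19) and $(1+\varepsilon)^2\le1+3\varepsilon$. For large $J$,
$$
E\{D(\hat\lambda)-(1+\varepsilon)\kappa(\delta)D^*\}\ge\frac{a^2\varepsilon}{16}=\frac{\beta^2\log K}{256\,\delta\varepsilon n}.
$$
Some value of $j$ and some labeling attain this average. □

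### 5.3 Proof of Theorem 3

Let $W\in\{1,2\}$. All hazards equal one on $[0,\tau/2]$ and are constant in time on $(\tau/2,\tau]$. Censoring takes place in the first interval. On the second interval it leaves $\bar G=g_1=1$ in stratum 1 and $\bar G=g_2=\delta$ in stratum 2.

Let $m_i$ be the $m$-measure of the second interval in stratum $i$. By choosing the law of $W$, we can give $m_1/m_2$ any positive value. Write $l_i$ for the true hazard on this interval, and $\mu_{\theta,i}$ for the stacked hazard with weight $\theta\in[0,1]$ on the second candidate. Up to an additive constant, the empirical criterion converges uniformly in $\theta$ to
$$
\Psi(\theta)=\sum_im_ig_i\,d(l_i,\mu_{\theta,i}),\qquad\text{whereas}\qquad D=\sum_im_i\,d(l_i,\mu_{\theta,i}).
$$
When $\Psi$ is strictly convex, $\hat\theta$ converges in probability to its minimizer.

**Proof of (a).** If $1+x\phi''(x)/\phi'(x)=1/3$ for all $x$, then $\phi$ is affine in $x^{1/3}$. So there is a $\mu_0$ at which this expression has a value $\gamma\ne1/3$. Measure the hazards on the second interval in units of $\mu_0$, which only multiplies $\Psi$ and $D$ by a constant. For $\nu=(1+v)^3$, Taylor's formula gives
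$$
u(\nu)\equiv\frac{\phi(\mu_0\nu)-\phi(\mu_0)}{\mu_0\phi'(\mu_0)}=3v+\tfrac92(\gamma-\tfrac13)v^2+O(|v|^3).
$$

Put $z_i=2g_i/(1+\delta)$ and $r_i=1-z_i$, so that $r_1=-\beta$ and $r_2=\beta$. Take $s$ small, with sign opposite to that of $\gamma-1/3$. Let the first candidate be $1$ in both strata, and let the second be $\nu_i=(1+r_is)^3$. Let the truth be
$$
l_i=e^{q(s)}=1+3s+O(s^2),
$$
where $q$ is the function in the proof of Lemma 1 with $r=r_i$.

By (9) and (10), the two sides of (8) then differ by $O(s^4)$. Hence, with $Q_i=(l_i-1)u(\nu_i)$,
$$
d(l_i,\nu_i)+z_iQ_i-\frac{d(l_i,1)}{\kappa(\delta)}=\tfrac{27}2z_i\beta^2(\gamma-\tfrac13)s^3+O(s^4)<0. \tag{20}
$$

The numbers $Q_i=9r_is^2+O(|s|^3)$ have opposite signs. Choose $m_1/m_2$ so that $\sum_im_ig_iQ_i=0$, which is the equation $\Psi'(0)=0$. The second derivative of $d(l_i,\mu_{\theta,i})$ in $\theta$ is $9\beta^2s^2+O(|s|^3)$, uniformly on $[0,1]$. So $\Psi$ is strictly convex, and stacking converges to the first candidate.

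Multiplying (20) by $m_i$ and summing shows that the risk of the first candidate exceeds $\kappa(\delta)$ times that of the second. The latter is positive, because $l_i\ne\nu_i$ for small $s$. □

**Proof of (b).** Fix $m_1/m_2\in(\delta,1)$, and let $\epsilon\downarrow0$.

For $\phi(x)=x$, take the truth $(\epsilon,\epsilon)$ and the candidates $(\epsilon,1)$ and $(1,\epsilon)$. Then $d(l_1,\mu_{\theta,1})\to\theta$ and $d(l_2,\mu_{\theta,2})\to1-\theta$, uniformly in $\theta$.

For $\phi(x)=\log x$, take the truth $(1,1)$ and the candidates $(1,\epsilon)$ and $(\epsilon,1)$. The same limits hold after division by $\log(1/\epsilon)$.

In both cases $\Psi$ is strictly convex. After normalization it tends to $m_1\theta+\delta m_2(1-\theta)$, whose unique minimizer is $\theta=0$. The limiting oracle ratio therefore tends to $m_2/m_1$, which can be taken arbitrarily close to $1/\delta$. □

In the first of these examples, cube root stacking has the limiting criterion $m_1\theta^3+\delta m_2(1-\theta)^3$. As $m_1/m_2\downarrow\delta$, its minimizer tends to $1/2$ and its ratio tends to $(1+\delta)/(8\delta)$, as stated in Section 4.

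## 6 Discussion

Under positivity alone, the oracle factor one of KLD becomes $1/\delta$ for selection and $(1+\delta)^2/(4\delta)$ for aggregation. Both are attained by procedures that ignore the censoring mechanism. In the worst case, therefore, no attempt to estimate that mechanism can improve them.

A working model helps only by narrowing the range of $\bar G/\bar G_1$, and the same two factors apply to that range. They remain sharp over the class $\delta\le\bar G/\bar G_1\le1$. To see this, add an independent censoring time with law $G_1$ to the constructions of Section 5.2, which can only reduce the information in the data.

The lower bounds are minimax statements, and the least favorable laws become rougher as $n$ grows. They do not conflict with the theorem of KLD, which applies when the censoring mechanism can be learned fast enough.

Our results concern candidates for the whole conditional distribution, with censoring that depends on baseline covariates. They do not cover candidates for a conditional mean, or censoring driven by time-dependent covariates that the candidates omit.

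The factor $1/\delta$ is sharp for guarantees in probability, which is the form considered by KLD. For the expected risk of a randomized selector, the proof of Theorem 2(a) gives the lower bound $(1+\delta)/(2\delta)$, which still exceeds $\kappa(\delta)$. We do not know whether that value is attained.
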